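\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\Exp{\mathrm{E}}
\def\s{\mathbf{s}}
\def\y{\mathbf{y}}
\def\r{\mathbf{r}}
\def\z{\mathbf{z}}
\def\x{\mathbf{x}}
\def\u{\mathbf{u}}
\def\e{\mathbf{e}}
\def\f{\mathbf{f}}
\def\w{\mathbf{w}}
\def\S{\mathbf{S}}
\def\Y{\mathbf{Y}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\Area{\mathcal{A}}

\begin{document}
\title{An area law for zero-bit watermarking under Gaussian attacks of unknown strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero-bit watermark is embedded once and may then meet attacks of any strength. Its performance is therefore a curve: the evidence $\lambda(N)\geq0$, i.e.\ the exponent of the detector's $p$-value, that survives white Gaussian noise of relative power $N$ with probability tending to one. We determine all the attainable curves, in the limit of long signals, for a white Gaussian host, a side-informed embedder and a blind gain-invariant detector. If the watermarked signal must keep a correlation $\rho$ with the host, the optimal curves are exactly those for which $(1+N)e^{-2\lambda(N)}$ is concave and
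$$\frac12\int_0^\infty \frac{e^{\lambda(N)}-1}{\sqrt{1+N}}\,dN=1-\rho.$$
One detector attains all of them, and its guarantee extends to every attack that sees only the watermarked signal. It follows that no scheme reaches Costa's rate at two noise levels, but that one scheme stays within $0.183$ nat per sample of it at all levels. A similar law is proved for smooth non-Gaussian hosts in the limit of small distortion.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{osta's} theorem \cite{Costa83} tells how much side information at the embedder is worth for watermark \textit{decoding}, when the noise power is known in advance. Furon \cite{Furon07} asked for its equivalent for watermark \textit{detection}. In his model, the detector knows neither the embedding gain nor the parameters of the attack, and performance should decay slowly as the attack gets stronger. This article gives such an equivalent for Gaussian attacks. It takes the form of a conservation law: the embedding distortion fixes an area under the robustness curve, and the designer may distribute this area at will, subject to one concavity condition.

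\subsection{The practical question}
A protected work circulates in many versions, some nearly intact and some heavily degraded. The detector should flag the degraded ones, and it should give very strong evidence on the others. These wishes conflict. Spread spectrum survives strong noise, but host interference caps its evidence on clean copies. Distortion compensated dither modulation (DC-DM) \cite{Chen01} rejects the host, but it is tuned to one noise level and it is sensitive to a change of gain. The designer needs to know which compromises exist.

\subsection{Earlier results and contribution}
The framework of \cite{Furon07} maximizes the Pitman efficacy of weak watermarks. It yields polynomial and sinusoidal schemes whose efficacy falls faster with the noise when it starts higher. Some mixtures of these schemes are compared there on average over the noise level.

Later works use error exponents, which Liu and Moulin had computed for spread spectrum and quantization schemes \cite{Liu03}. Merhav and Sabbag \cite{Merhav08} and Comesa\~na, Merhav and Barni \cite{Comesana08} optimize over the detectors that use only an energy and a correlation. This leads to the dual hypercone. Furon studies its exponents under noise, with a lower bound derived from Costa's scheme as a benchmark \cite{Furon17,Furon19}. For decoding, the watermarking game with a known attack distortion is solved \cite{Cohen02,Moulin03}, and several noise levels are handled by broadcast coding \cite{Bergmans74,Steinberg05}. We know of no earlier characterization of what one zero-bit watermark can achieve at two or more noise levels.

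Theorem \ref{thm:main} gives this characterization at all noise levels at once. It assumes a white host and a gain-invariant detector, and it concerns the false alarm exponent under a vanishing probability of miss. No structure is imposed on the schemes. Theorem \ref{thm:flat} treats smooth hosts and arbitrary blind detectors at small distortion.

The tools are known. The converse combines Costa's other theorem, the concavity of the entropy power \cite{Costa85}, with the dimensional evolution variational inequality of optimal transport, due to Erbar, Kuwada and Sturm \cite{Erbar15}. The construction combines successive refinement \cite{Equitz91}, greedy multistage quantization as in \cite{Venkat14}, and distortion compensation. Our contribution is to show that these two inequalities are the only obstructions, and that a single detector reaches every curve they allow.

\section{Model and notation}\label{sec:model}
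Logarithms are natural, $h$ is the differential entropy, and $\Z$ is a standard Gaussian vector of $\mathbb{R}^n$, independent of everything else. The embedder and the detector share a random key $\omega$ of arbitrary size, independent of the host.

\subsection{Embedding side}
Since the attacker may rescale the signal, only its direction matters. Contents are thus unit vectors of $\mathbb{R}^n$. The host $\s$ is called \textit{white} if it is uniform on the sphere, as is the direction of a white Gaussian vector of any variance. The embedder outputs a unit vector $\y=\f(\s,\omega)$ such that
\begin{equation}\label{eq:fid}
\y^T\s\geq\rho,
\end{equation}
where $\rho\in(0,1)$ is the \textit{fidelity}. We write $P=1-\rho^2$. This is the usual watermark to document power ratio, since (\ref{eq:fid}) holds if and only if some positive multiple of $\y$, for instance $\rho\y$, is within squared distance $P$ of $\s$.

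\subsection{Detection side}
The detector computes a score $t(\r,\omega)$ from the direction $\r$ of the received signal. We calibrate it so that
\begin{equation}\label{eq:fa}
\Pr\{t(\r,\omega)\geq\tau\}\leq e^{-n\tau}\quad\mbox{for every fixed $\r$ and every $\tau$.}
\end{equation}
Thus $e^{-nt}$ is a valid $p$-value, and we call $t$ the \textit{evidence} per sample. A test with false alarm probability at most $e^{-n\tau}$ compares it to $\tau$. The key is omitted from the notation in the sequel.

\subsection{Robustness profile}
The Gaussian attack of relative power $N>0$ outputs the direction of $\y+\sqrt{N/n}\,\Z$. A \textit{profile} is a function $\lambda:(0,\infty)\to[0,\infty)$. It is \textit{achievable} at fidelity $\rho$ if there is one sequence of schemes obeying (\ref{eq:fid}) and (\ref{eq:fa}) such that, for a white host, for every $N>0$ and every $\epsilon>0$,
\begin{equation}\label{eq:ach}
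\lim_{n\to\infty}\Pr\{t(\r)\geq\lambda(N)-\epsilon\}=1
\end{equation}
under the attack of power $N$. An achievable profile is \textit{optimal} if no other achievable profile is everywhere at least as large.

We attach to a profile the function
\begin{equation}
\psi(N)=(1+N)e^{-2\lambda(N)}
\end{equation}
and the area
\begin{equation}\label{eq:area}
\Area(\lambda)=\frac12\int_0^\infty\frac{e^{\lambda(N)}-1}{\sqrt{1+N}}\,dN=\int_0^1\left(e^{\lambda}-1\right)\frac{d\gamma}{\gamma^2}.
\end{equation}
Here $\gamma=(1+N)^{-1/2}$ is the limiting correlation between $\y$ and $\r$. A profile is \textit{admissible} if $\psi$ is concave and $N\leq\psi(N)\leq1+N$. The upper bound only says that $\lambda\geq0$. The lower bound follows from concavity whenever the area is finite, because a limiting slope of $\psi$ below one makes the area infinite.

\section{The area law}
We first bound the profile of an arbitrary scheme. We then rewrite the bound in a dual form, which shows how to build a scheme that meets it.

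\subsection{Limits of an arbitrary scheme}\label{sub:converse}
Two facts about the addition of Gaussian noise are needed. The first is Costa's theorem \cite{Costa85}: for any random vector $\Y$ of $\mathbb{R}^n$ with a finite second moment, the function $N\mapsto\exp(2h(\Y+\sqrt N\Z)/n)$ is concave on $(0,\infty)$. The second is a consequence of the inequality of \cite{Erbar15}. Appendix \ref{app:evi} gives a direct proof.

\begin{lem}\label{lem:evi}
Let $\S$ and $\Y$ be jointly distributed in $\mathbb{R}^n$ with finite second moments, and let $\S$ have a density with finite entropy. For every $T>0$,
\begin{equation}\label{eq:evi}
n\int_0^T\left(e^{[h(\S)-h(\Y+\sqrt N\Z)]/n}-1\right)dN\leq\Exp\|\Y-\S\|^2-\left(\sqrt{\Exp\|\Y\|^2+nT}-\sqrt{\Exp\|\S\|^2}\right)^2.
\end{equation}
\end{lem}

Consider any scheme of length $n$. Write the white host as $\s=\S/\|\S\|$ with $\S$ standard Gaussian, and put $\Y=\sqrt n\,\y$ and $\R_N=\Y+\sqrt N\Z$. For a fixed value of the key, let
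$$\psi_\omega(N)=(2\pi e)^{-1}e^{2h(\R_N)/n},\qquad\rho_\omega=\Exp\{\Y^T\S\}/n.$$
The function $\psi_\omega$ is concave. It lies between $N$ and $1+N$, because $h(\R_N)\geq h(\sqrt N\Z)$ and $\Exp\|\R_N\|^2=n(1+N)$. Since $\Exp\|\Y\|^2=\Exp\|\S\|^2=n$, Lemma \ref{lem:evi} reads
\begin{equation}\label{eq:perkey}
\frac12\int_0^T\psi_\omega(N)^{-1/2}dN\leq\sqrt{1+T}-\rho_\omega.
\end{equation}

We now average over the key. Let $\psi_n=\exp(\Exp\ln\psi_\omega)$, and let $\lambda_n$ be the corresponding profile. A geometric mean of positive concave functions is concave, so $\lambda_n$ is admissible. Jensen's inequality gives $\psi_n^{-1/2}\leq\Exp\,\psi_\omega^{-1/2}$. The norm of $\S$ is independent of its direction and $\Exp\|\S\|\geq\sqrt{n-1}$, hence $\Exp\,\rho_\omega\geq\rho\sqrt{1-1/n}$. Subtract $\frac12\int_0^T(1+N)^{-1/2}dN=\sqrt{1+T}-1$ from both sides of (\ref{eq:perkey}), take expectations and let $T\to\infty$. This gives
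\begin{equation}\label{eq:finite}
\Area(\lambda_n)\leq1-\rho\sqrt{1-1/n}.
\end{equation}

Finally, compare the law of $(\R_N,\omega)$ with that of a vector $\mathcal{N}(\mathbf{0},(1+N)\mathbf{I}_n)$ independent of the key. The Kullback-Leibler divergence is
$$\frac n2\ln\big(2\pi e(1+N)\big)-h(\R_N|\omega)=n\lambda_n(N).$$
Under the second law, the received direction is an unmarked white content. By the data processing inequality, a test with false alarm probability $P_{fa}$ and power $P_p$ satisfies
\begin{equation}\label{eq:dpi}
P_p\ln(1/P_{fa})\leq n\lambda_n(N)+\ln2.
\end{equation}
We have proved a bound valid at every length.

\begin{prop}\label{prop:conv}
For a white host and any embedder of fidelity $\rho$, there is an admissible profile $\lambda_n$ obeying (\ref{eq:finite}) such that, at every noise level $N$, every gain-invariant test obeys (\ref{eq:dpi}). The test may depend on $N$.
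\end{prop}

\subsection{A dual description of admissible profiles}\label{sub:dual}
Let $\mathcal{B}$ be the set of continuous, convex, nondecreasing functions $b$ on $[0,1]$ with $b(0)=0$ and $b(1)\leq1$. The following lemma is proved in Appendix \ref{app:dual}.

\begin{lem}\label{lem:dual}
The formulas
\begin{equation}\label{eq:dual}
b(a)=\sup_{N>0}\big(a\psi(N)-N\big),\qquad\psi(N)=\min_{0<a\leq1}\frac{b(a)+N}{a}
\end{equation}
define a bijection between admissible profiles and $\mathcal{B}$. The minimum is attained at some $a\geq N/(1+N)$. Moreover,
\begin{equation}\label{eq:identity}
\int_0^1\sqrt{b'(a)}\,da=1-\Area(\lambda).
\end{equation}
\end{lem}

The lemma suggests a scheme. Quantize the host by successive refinement. At the rate $\frac12\ln(1/a)$, a fraction $a$ of its energy is left undescribed. Rescale the stages so that only a fraction $b(a)$ of the energy of $\y$ is left undescribed at the same rate. The correlation of $\y$ with the host should then be the integral in (\ref{eq:identity}). The detector will look for a rate at which the received signal is compressed abnormally well.

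\subsection{One detector for all profiles}\label{sub:det}
Take $n$ large, let $p=\lceil\sqrt{\ln n}\,\rceil$, and split the coordinates into $m=\lfloor n/p\rfloor$ blocks of length $p$ or $p+1$. The number of stages is an integer $K\leq\sqrt p$, which tends to infinity slowly with $n$. Put
$$\delta=K^{-1/2},\qquad M=\lceil e^{p\delta}\rceil,\qquad a_k=e^{-2k\delta}\ \ (0\leq k\leq K),\qquad a_{K+1}=0.$$
Note that $\delta$, $a_K$ and $K/p$ all tend to zero.

The key consists of a uniformly distributed orthogonal matrix $O$ and, independently for each block, a random $M$-ary tree of depth $K$. Each node other than the root carries a unit vector of the block. Given the earlier levels, these vectors are independent, and each is uniform among the unit vectors orthogonal to those of its ancestors. A node of depth $k$ and its ancestors thus span a space of dimension $k$. Choosing one such node in every block gives a subspace of $\mathbb{R}^n$ of dimension $km$. Let $\mathcal{E}_k$ be the family of these $M^{km}$ subspaces, and let $\kappa_k=km/n\leq k/p$.

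The detector computes the quantization errors $D_k(\r)=\min_{E\in\mathcal{E}_k}\mathrm{dist}(O\r,E)^2$ and outputs
\begin{equation}\label{eq:t}
t(\r)=\max_{1\leq k\leq K}\left[\frac{1-\kappa_k}{2}\ln\frac1{D_k(\r)}-\kappa_k\ln M-\frac{H(\kappa_k)}2\right]-\frac{\ln K}n,
\end{equation}
where $H$ is the binary entropy. This function depends neither on the fidelity, nor on the profile, nor on the attack. The minimization splits over the blocks and $M^K=n^{o(1)}$, so it takes $O(n^2)$ arithmetic operations, including the rotation.

For a fixed $\r$, the vector $O\r$ is uniform on the sphere and independent of the trees. Appendix \ref{app:sphere} recalls that, for a fixed subspace $E$ of dimension $\kappa n$,
\begin{equation}\label{eq:beta}
\Pr\{\mathrm{dist}(O\r,E)^2\leq D\}\leq e^{nH(\kappa)/2}D^{n(1-\kappa)/2}.
\end{equation}
By a union bound over $\mathcal{E}_k$, the $k$-th term of (\ref{eq:t}) brings $t$ to the level $\tau$ with probability at most $e^{-n\tau}/K$. A union bound over $k$ proves (\ref{eq:fa}).

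\subsection{The embedder for a given profile}\label{sub:emb}
The embedder computes $\s'=O\s$. In each block it walks down the tree, always choosing the child whose vector has the largest absolute correlation with the block. This selects nested subspaces $E_1\subset\dots\subset E_K$ with $E_k\in\mathcal{E}_k$. Add $E_0=\{\mathbf{0}\}$ and $E_{K+1}=\mathbb{R}^n$, and decompose
$$\s'=\sum_{k=1}^{K+1}c_k\e_k,$$
where $c_k\geq0$ and $\e_k$ is a unit vector of $E_k$ orthogonal to $E_{k-1}$. Appendix \ref{app:sphere} shows that, if $K$ grows slowly enough,
\begin{equation}\label{eq:xi}
\xi=\sum_{k=1}^{K+1}\left(c_k-\sqrt{a_{k-1}-a_k}\right)^2\quad\mbox{satisfies}\quad\sup_{\s}\Exp\,\xi\to0.
\end{equation}
We fix such a sequence $K$ once and for all.

Let $\lambda$ be admissible with $\Area(\lambda)\leq1-\rho$, and let $b$ be its dual function. Put $b_0=1$ and $b_k=b(a_k)$ for $1\leq k\leq K+1$. The embedder forms the unit vector
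\begin{equation}\label{eq:embed}
\y'=\sum_{k=1}^{K+1}\sqrt{b_{k-1}-b_k}\;\e_k.
\end{equation}
The Cauchy-Schwarz inequality, used first on the sum and then on each interval $[a_k,a_{k-1}]$, gives
\begin{equation}
\y'^T\s'\geq\sum_{k=1}^{K+1}\sqrt{(a_{k-1}-a_k)(b_{k-1}-b_k)}-\sqrt\xi\geq\int_0^1\sqrt{b'(a)}\,da-\sqrt\xi\geq\rho-\sqrt\xi.
\end{equation}
The last step is (\ref{eq:identity}). If $\y'^T\s'<\rho$, the embedder moves $\y'$ towards $\s'$ along a great circle until equality holds in (\ref{eq:fid}). It then outputs $\y=O^T\y'$. The constraint (\ref{eq:fid}) is always met.

Below, $o(1)$ denotes a term that tends to zero in probability, uniformly in $k$, $\lambda$ and $\rho$. The final move has length $o(1)$, by (\ref{eq:xi}) and the uniform continuity of $\arccos$. Therefore the projection of $\y'$ on $E_k$ has squared norm $1-b_k+o(1)$.

\subsection{Evidence after an attack}\label{sub:power}
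We treat two situations, each more general than the one in the definition of achievability.
\begin{itemize}
\item[(a)] The host is white. The attack is any randomized map that sees only $\y$, i.e.\ $\r$ is independent of $(\s,\omega)$ given $\y$.
\item[(b)] The host is arbitrary. The attack adds white Gaussian noise of arbitrary power.
\end{itemize}
Let $\gamma=\r^T\y$ be the actual correlation, and let $\hat N=\gamma^{-2}-1\in[0,\infty]$ be the equivalent noise level. We set $\lambda(\infty)=0$. Write
$$O\r=\gamma\y'+\sqrt{1-\gamma^2}\,\u,$$
where $\u$ is a unit vector orthogonal to $\y'$.

In both situations, $\u$ is uniform among such vectors, given $\s'$, the trees and $\gamma$. In (b), this is the isotropy of the noise. In (a), $O$ is independent of $\s'$ and of the trees, and these determine $\y'$. Given in addition $\y$ and $\r$, the matrix $O$ is therefore uniform subject to $O\y=\y'$, which proves the claim.

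Let $\mathbf{v}_k\in E_k$ be a unit vector along the projection of $\y'$ on $E_k$. Then $\Exp\sum_k(\u^T\mathbf{v}_k)^2\leq K/(n-1)\to0$, so
\begin{equation}\label{eq:Dk}
D_k(\r)\leq1-(\mathbf{v}_k^TO\r)^2=1-\gamma^2(1-b_k)+o(1).
\end{equation}
Fix $\epsilon>0$ and suppose that $\epsilon\leq\hat N<\infty$. The main term of (\ref{eq:Dk}) equals $(b_k+\hat N)/(1+\hat N)$ and is at least $\epsilon/(1+\epsilon)$. Moreover $\kappa_k\ln M\leq k\delta+K/p$, and $k\delta=\frac12\ln(1/a_k)$. Hence (\ref{eq:t}) gives
\begin{equation}\label{eq:tlow}
t(\r)\geq\max_{1\leq k\leq K}\frac12\ln\frac{a_k(1+\hat N)}{b_k+\hat N}-o(1).
\end{equation}
Let $a\geq\epsilon/(1+\epsilon)$ attain the minimum in (\ref{eq:dual}) at $\hat N$. For large $n$, there is a $k\in\{1,\dots,K\}$ with $a_k\leq a\leq a_{k-1}$. Then $a_k\geq ae^{-2\delta}$ and $b_k\leq b(a)$, so that $t(\r)\geq\lambda(\hat N)-\delta-o(1)$. The same bound holds when $\hat N=\infty$, by taking $k=1$ and using $D_1\leq1$. This proves the following statement.

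\begin{prop}\label{prop:ach}
Let $\lambda$ be admissible with $\Area(\lambda)\leq1-\rho$. The scheme above obeys (\ref{eq:fid}) and (\ref{eq:fa}). For every $\epsilon>0$,
$$\Pr\{\hat N\geq\epsilon\mbox{ and }t(\r)<\lambda(\hat N)-\epsilon\}\to0,$$
uniformly over $\lambda$, $\rho$, and the hosts and attacks in (a) and (b).
\end{prop}

\subsection{Synthesis}
\begin{thm}[Area law]\label{thm:main}
In the model of Sect.~\ref{sec:model}, a profile $\lambda$ is achievable at fidelity $\rho$ if and only if $\lambda\leq\bar\lambda$ for some admissible $\bar\lambda$ with $\Area(\bar\lambda)\leq1-\rho$. The optimal profiles are exactly the admissible ones with
\begin{equation}\label{eq:law}
\frac12\int_0^\infty\frac{e^{\lambda(N)}-1}{\sqrt{1+N}}\,dN=1-\rho.
\end{equation}
All of them are attained with the detector (\ref{eq:t}).
\end{thm}

\begin{IEEEproof}
Under the Gaussian attack, $\hat N\to N$ in probability. Admissible profiles are continuous, so Proposition \ref{prop:ach} proves sufficiency.

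Conversely, let $\lambda$ be achievable. Applying (\ref{eq:dpi}) to the test $t\geq\lambda(N)-\epsilon$ shows that $\liminf_n\lambda_n(N)\geq\lambda(N)$ for every $N$. The functions $\psi_n$ are concave and lie between $N$ and $1+N$. A subsequence thus converges pointwise to a function with the same properties. Its profile $\bar\lambda$ is admissible and dominates $\lambda$. Fatou's lemma and (\ref{eq:finite}) give $\Area(\bar\lambda)\leq1-\rho$.

An optimal profile must therefore be admissible. The area is strictly increasing on continuous profiles, so (\ref{eq:law}) implies optimality. If an admissible profile has area less than $1-\rho$, replace $\psi$ by $(1-\epsilon)\psi+\epsilon N$. The profile of $\psi(N)=N$ has area one, by (\ref{eq:identity}) with $b=0$. The new profile is thus admissible and strictly better, and its area is below $1-\rho$ for small $\epsilon$ by dominated convergence.
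\end{IEEEproof}

The embedder essentially multiplies stage $k$ of the host by the gain
$$g_k=\sqrt{(b_{k-1}-b_k)/(a_{k-1}-a_k)}.$$
Convexity of $b$ means that finer stages get smaller gains. Conversely, take any nonnegative nonincreasing gains, normalized so that $\sum_kg_k^2(a_{k-1}-a_k)=1$. They define a piecewise linear $b\in\mathcal{B}$. By (\ref{eq:identity}), its profile satisfies (\ref{eq:law}) with $\rho=\sum_kg_k(a_{k-1}-a_k)$. No monotone choice of gains wastes distortion.

This has a consequence for the model of \cite{Furon07}, where a direction $\w(\s)$ is computed first and a perceptual gain $\theta$ is applied afterwards. Take $\w(\s)=\y-\s$. Up to $o(1)$, the vector $\s+\theta\w(\s)$ has the gains $1-\theta+\theta g_k$, which are still nonnegative and monotone for $0<\theta\leq1$. Sect.~\ref{sub:power} applies to it unchanged. Thus one pair $(\w,t)$ asymptotically meets the area law for every such $\theta$, at the fidelity that $\theta$ produces.

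\section{Some solutions of the area law}
All the statements of this section refer to the model of Sect.~\ref{sec:model}.

\subsection{The dual hypercone}
The choice $b(a)=\rho^2a$ gives $\int_0^1\sqrt{b'}=\rho$ and
$$\lambda(N)=-\frac12\ln\left(1-\frac{P}{1+N}\right).$$
This is the profile of the normalized correlation with one secret direction. That detector was known to be optimal among those using an energy and a correlation \cite{Merhav08,Comesana08}. By Theorem \ref{thm:main}, no scheme of any kind improves on its profile at one noise level without losing at another.

\subsection{Costa's scheme}
Let us maximize the evidence at one level $N$. Take an admissible profile with area at most $1-\rho$, and let $a$ attain the minimum in (\ref{eq:dual}). Since $b(a)\leq a$, we may write $a=\sin^2\alpha$ and $b(a)=\sin^2\beta$ with $0\leq\beta\leq\alpha\leq\pi/2$. The Cauchy-Schwarz inequality on $[0,a]$ and on $[a,1]$ gives
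\begin{equation}\label{eq:two}
\rho\leq\int_0^1\sqrt{b'}\leq\cos(\alpha-\beta).
\end{equation}
Hence $P'=\sin^2(\alpha-\beta)\leq P$. Another use of the same inequality gives
$$a=\left(\sqrt{1-P'}\sin\beta+\sqrt{P'}\cos\beta\right)^2\leq\big((1+N)\sin^2\beta+N\cos^2\beta\big)\left(\frac{1-P'}{1+N}+\frac{P'}N\right).$$
The right side is $(b(a)+N)(N+P')/(N(1+N))$. Therefore
\begin{equation}
\lambda(N)\leq C(N)=\frac12\ln\left(1+\frac PN\right),
\end{equation}
which is Costa's rate.

Equality requires $P'=P$ and $\tan\beta=\rho N/((1+N)\sqrt P)$. These conditions determine angles $0<\beta<\alpha<\pi/2$ that increase strictly with $N$. Equality in (\ref{eq:two}) further requires $b$ to be the broken line through $(0,0)$, $(\sin^2\alpha,\sin^2\beta)$ and $(1,1)$. This line belongs to $\mathcal{B}$ and attains the bound. It has two gains, one for a codeword and one for the quantization error, so it is a DC-DM scheme. Different values of $N$ give different lines.

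\begin{prop}\label{prop:costa}
The largest achievable evidence at a given level $N$ is $C(N)$. No achievable profile equals $C$ at two different levels.
\end{prop}

The price of reaching $C(N)$ is high. By (\ref{eq:dual}), the evidence of the broken line is zero at every level above $(\sin^2\alpha-\sin^2\beta)/\cos^2\alpha$.

\subsection{The best scheme when nothing is known about the noise}
Define the regret
$$\Delta(\rho)=\inf_{\lambda\ \mathrm{achievable}}\ \sup_{N>0}\big(C(N)-\lambda(N)\big).$$
A regret $\Delta\geq0$ is attainable if and only if the profile $\lambda_\Delta=\max(C-\Delta,0)$ is achievable. For this profile,
$$\psi(N)=\min\left\{1+N,\ e^{2\Delta}\frac{N(1+N)}{N+P}\right\},\qquad\frac{N(1+N)}{N+P}=N+\rho^2-\frac{P\rho^2}{N+P}.$$
So $\lambda_\Delta$ is admissible, and it is achievable if and only if $\Area(\lambda_\Delta)\leq1-\rho$. This area decreases continuously and strictly to zero as $\Delta$ grows. It exceeds $1-\rho$ at $\Delta=0$, by Proposition \ref{prop:costa}.

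Put $e^{-\Delta}=\tanh x$. The profile vanishes beyond $N=P\sinh^2x$, and the substitution $N=P\sinh^2v$ gives
$$\int_0^\infty\left(e^{\lambda_\Delta}-1\right)dN=2P\int_0^x(\tanh x\coth v-1)\sinh v\cosh v\,dv=Px\tanh x.$$
Consequently
$$\frac{Px\tanh x}{2\sqrt{1+P\sinh^2x}}\leq\Area(\lambda_\Delta)\leq\frac{Px\tanh x}2.$$
Let $x_0=1.19967\ldots$ solve $x_0\tanh x_0=1$, and recall that $1-\rho=P/(1+\rho)$. At $x=x_0$ the area is less than $1-\rho$. At any fixed $x>x_0$ it exceeds $1-\rho$ once $\rho$ is close to one.

\begin{prop}\label{prop:regret}
The regret $\Delta(\rho)$ is the unique solution of $\Area(\lambda_\Delta)=1-\rho$. For every $\rho\in(0,1)$,
$$0<\Delta(\rho)<\ln x_0=0.1820\ldots\mbox{ nat per sample},$$
and $\Delta(\rho)\to\ln x_0$ as $\rho\to1$.
\end{prop}

Here $\psi$ is strictly concave near zero, whereas a fixed number of distinct gains makes it piecewise linear. The optimal embedder thus uses more and more distinct gains as $n$ grows.

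Decoding behaves differently. Suppose that nested messages of total rate $R(N_j)$ are decodable at the levels $0=N_0<N_1<\dots<N_J$, for $j\geq1$. Give the host and the key to the decoder. What remains is a Gaussian broadcast channel with input $\y-\rho\s$, of power at most $P$. Bergmans' converse \cite{Bergmans74}, solved for the power, reads
\begin{equation}\label{eq:berg}
\sum_{j=1}^J(N_j-N_{j-1})\left(e^{2R(N_j)}-1\right)\leq P.
\end{equation}
Since $e^{2C(N)}=1+P/N$ is not integrable at zero, no layered payload stays within a constant of $C$ at all levels. Bounded regret is an advantage specific to detection.

\subsection{Comparison with the polynomial family}
The solution of order $\ell$ of the fundamental equation of \cite{Furon07}, which includes the JANIS scheme, has efficiency $\ell\gamma^{2\ell}$ under the rescaled Gaussian attack. With watermark power $P$, its normal approximation predicts the evidence
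$$\lambda_\ell=\tfrac12P\ell\gamma^{2\ell}=\tfrac12P\ell(1+N)^{-\ell}.$$
Fix $\ell\geq2$ and $c>0$, and consider the profile $c\lambda_\ell$. With $v=cP\ell(1+N)^{-\ell}$, we have $\psi=(1+N)e^{-v}$ and $\psi'=e^{-v}(1+\ell v)$. The latter increases with $v$ on $[0,1/2]$ and is at least one there. So $c\lambda_\ell$ is admissible for small $P$. As $P\to0$, (\ref{eq:area}) gives
$$\Area(c\lambda_\ell)\sim\frac P2\cdot\frac{c\ell}{2\ell-1},\qquad1-\rho\sim\frac P2.$$

\begin{prop}\label{prop:poly}
Fix $\ell\geq2$ and $c>0$. For all small enough $P$, the profile $c\lambda_\ell$ is achievable if $c<2-1/\ell$, and it is not achievable if $c>2-1/\ell$.
\end{prop}

At small power, the whole predicted curve can thus be raised by a factor close to $2-1/\ell$, at all noise levels together and with the same distortion.

\section{Extension and limitations}
\subsection{Extension to smooth hosts}\label{sub:flat}
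Studies of DC-DM usually assume that the host density is flat at the scale of the watermark. We now derive the area law in that regime, without assuming whiteness or gain invariance.

Let the host $\S\in\mathbb{R}^n$ have a density $e^{-V_n}$ with finite entropy and finite second moment. We call it \textit{smooth} if $V_n$ is twice continuously differentiable and, for a constant $L$,
\begin{equation}\label{eq:smooth}
\mathrm{Hess}\,V_n\preceq L\mathbf{I}_n,\qquad\Exp\|\nabla V_n(\S)\|^2\leq Ln,\qquad\|\S\|^2/n\to1\mbox{ in probability}.
\end{equation}
At unit power, this covers i.i.d.\ finite Gaussian mixtures, and stationary Gaussian hosts whose spectrum is bounded away from zero and infinity.

Signals are no longer normalized. The embedder obeys $\|\Y-\S\|^2\leq nP$, and the attack outputs $\R=\Y+\sqrt{Pu}\,\Z$, so that $u$ is the noise to watermark ratio. The detector is any function of $\R$ and of the key. It must obey (\ref{eq:fa}) only on average over the host law. A profile $\lambda(u)$ is \textit{achievable at small distortion} if, for each small $P$, some profile $\lambda_P(u)$ is achieved in the sense of (\ref{eq:ach}), and $\liminf_{P\to0}\lambda_P(u)\geq\lambda(u)$ for every $u>0$.

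\begin{thm}\label{thm:flat}
For a smooth host, $\lambda$ is achievable at small distortion if and only if $\lambda\leq\bar\lambda$ for some profile $\bar\lambda$ such that $e^{-2\bar\lambda}$ is concave and
\begin{equation}\label{eq:flat}
\int_0^\infty\left(e^{\bar\lambda(u)}-1\right)du\leq1.
\end{equation}
\end{thm}

\begin{IEEEproof}
For the converse, put $\Phi_{n,P}(u)=\exp(2[h(\R|\omega)-h(\S)]/n)$. It is concave, as in Sect.~\ref{sub:converse}. Drop the last term of (\ref{eq:evi}) and average over the key with Jensen's inequality. This gives
\begin{equation}\label{eq:flatn}
\int_0^U\left(\Phi_{n,P}(u)^{-1/2}-1\right)du\leq1\quad\mbox{for all }U>0.
\end{equation}
Taylor's formula and (\ref{eq:smooth}) give $\Exp V_n(\R)-\Exp V_n(\S)\leq n\epsilon_P(u)$, where $\epsilon_P(u)=\sqrt{LP}+LP(1+u)/2$. Since $\Exp V_n(\S)=h(\S)$, the divergence between the two hypotheses is
$$\Exp V_n(\R)-h(\R|\omega)\leq n\left(\epsilon_P(u)-\tfrac12\ln\Phi_{n,P}(u)\right).$$
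It is nonnegative, so $\Phi_{n,P}\leq e^{2\epsilon_P}$. The data processing inequality gives $\limsup_n\Phi_{n,P}\leq e^{2\epsilon_P-2\lambda_P}$. Take pointwise limits along subsequences, first as $n\to\infty$ and then as $P\to0$. We obtain a concave $\Phi$ with $0\leq\Phi\leq e^{-2\lambda}$. It satisfies (\ref{eq:flatn}) by Fatou's lemma. So it is not identically zero, hence it is positive by concavity. Take $\bar\lambda=-\frac12\ln\Phi$ and let $U\to\infty$.

For the direct part, put $P'=P(1-P)$, $\rho=\sqrt{1-P'}$ and
$$\psi(N)=N+e^{-2\bar\lambda(N/P')}.$$
The corresponding profile is admissible and is at most $\bar\lambda(N/P')$. Its area is therefore at most $P'/2\leq1-\rho$. Apply the embedder of Sect.~\ref{sub:emb} to the direction of $\S$. Output $\rho\|\S\|\y$ if $\|\S\|^2\leq n/(1-P)$, and $\S$ otherwise. The distortion is at most $nP$, and the second case has vanishing probability. The equivalent noise level tends to $N=Pu/\rho^2$. By case (b) of Proposition \ref{prop:ach}, the evidence $\frac12\ln((1+N)/\psi(N))$ is achieved. It tends to $\bar\lambda(u)$ as $P\to0$.
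\end{IEEEproof}

The direct part does not use the law of the host, which is therefore useless to the detector in this limit. It is instructive to compare (\ref{eq:flat}) with (\ref{eq:berg}). A layered payload must obey $\int(e^{2R}-1)du\leq1$, whereas evidence obeys $\int(e^{\lambda}-1)du\leq1$. If a payload curve $R$ is feasible and $e^{-4R}$ is concave, the same distortion thus buys the evidence $2R$ at every noise level.

\subsection{Limitations}
The direct results are asymptotic. With blocks of length $\sqrt{\ln n}$ the convergence is very slow, so the construction shows that polynomial complexity suffices but is not a practical design. Proposition \ref{prop:conv}, on the other hand, holds at every length.

We ask the probability of miss to vanish, and we do not optimize its exponent. The attacker has no access to the key, to the detector, or to other contents marked with the same key. Arbitrary attacks are covered only for white hosts. With another host, an attacker may estimate $\s$ from $\y$ and move towards it, and our results do not address this.

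\section{Conclusion}
For a white host and a gain-invariant detector, the asymptotic robustness curves of zero-bit watermarking under Gaussian attacks are described by one concavity condition and one integral. The dual hypercone and Costa's scheme are two ways of spending the same area. The other optimal curves are obtained by rescaling the stages of a secret successive refinement quantizer with monotone gains. One detector serves them all, so the embedder may choose the distortion and the curve for each content without informing it.

\appendices
\section{Proof of Lemma \ref{lem:evi}}\label{app:evi}
Let $\R_N=\Y+\sqrt N\Z$. For $N>0$, it has finite entropy and a positive density $p_N$, continuous in $N$. Let $q$ be the density of $\S$. Let $m(N)$ be the supremum of $\Exp\{\R_N^T\S\}$ over all couplings of the two laws. This function is continuous on $[0,\infty)$, because $|m(N)-m(N')|^2\leq n|N-N'|\,\Exp\|\S\|^2$.

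Fix $N>0$. We use the theorems of Brenier and McCann \cite[Ch.~2 and 4]{Villani03}, \cite{McCann97}. They provide a convex function $\varphi$, with Legendre transform $\varphi^*$, such that:
\begin{itemize}
\item $\nabla\varphi(\R_N)$ has the law of $\S$;
\item $m(N)=\Exp\varphi(\R_N)+\Exp\varphi^*(\S)$, both terms being finite;
\item $p_N=q(\nabla\varphi)\det\mathrm{Hess}\,\varphi$ almost everywhere.
\end{itemize}
The function $\varphi$ is finite on $\mathbb{R}^n$ because $p_N>0$. Its Hessian is that of the second order expansion, which exists almost everywhere by Alexandrov's theorem.

For $0<\epsilon<N$, the density $p_{N-\epsilon}$ is bounded by a multiple of $p_N$, so $\varphi(\R_{N-\epsilon})$ is integrable. Young's inequality gives $m(N-\epsilon)\leq\Exp\varphi(\R_{N-\epsilon})+\Exp\varphi^*(\S)$. Hence
$$\frac{m(N)-m(N-\epsilon)}\epsilon\geq\int p_{N-\epsilon}(\x)\,\Exp\left\{\frac{\varphi(\x+\sqrt\epsilon\Z)+\varphi(\x-\sqrt\epsilon\Z)-2\varphi(\x)}{2\epsilon}\right\}d\x.$$
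The quotient is nonnegative by convexity. We apply Fatou's lemma, then the inequality of arithmetic and geometric means, then Jensen's inequality:
\begin{align*}
\liminf_{\epsilon\downarrow0}\frac{m(N)-m(N-\epsilon)}\epsilon&\geq\frac12\,\Exp\,\mathrm{tr}\,\mathrm{Hess}\,\varphi(\R_N)\\
&\geq\frac n2\exp\left(\frac1n\Exp\ln\det\mathrm{Hess}\,\varphi(\R_N)\right)=\frac n2\,e^{[h(\S)-h(\R_N)]/n}.
\end{align*}
The last expression is continuous in $N>0$. A continuous function whose lower left derivative is everywhere nonnegative is nondecreasing. Therefore
$$n\int_0^Te^{[h(\S)-h(\R_N)]/n}dN\leq2m(T)-2m(0).$$
Finally, $m(0)\geq\Exp\{\Y^T\S\}$ and $m(T)\leq\sqrt{(\Exp\|\Y\|^2+nT)\Exp\|\S\|^2}$. Subtracting $nT$ from both sides gives (\ref{eq:evi}).

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}
\subsection{The bijection}
Let $\psi$ be concave with $N\leq\psi\leq1+N$, and extend it to $N=0$ by continuity. Its right derivative $\psi'$ decreases to one, and $\psi'(N)\leq\psi(N)/N\leq(1+N)/N$. The function $b$ in (\ref{eq:dual}) is a supremum of nondecreasing affine functions, and $0\leq b(a)\leq a$. It is convex and lower semicontinuous on $[0,1]$, hence continuous, so $b\in\mathcal{B}$. By definition $\psi(N)\leq(b(a)+N)/a$ for all $a$. Equality holds at $a=1/\psi'(N)$, which lies in $[N/(1+N),1]$.

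Conversely, take $b\in\mathcal{B}$ and define $\psi$ by (\ref{eq:dual}). It is concave and lies between $N$ and $1+N$. Its transform $\tilde b$ satisfies $\tilde b\leq b$. At $a\in(0,1)$, the function $b$ has a supporting line $x\mapsto cx-N$, where $N\geq0$ because $b(0)=0$. Then $\psi(N')\geq c$ for all $N'>N$, so $\tilde b(a)\geq ca-N=b(a)$. By continuity, $\tilde b=b$.

\subsection{The area identity}
For $a\in(0,1)$, let $N(a)$ be the smallest maximizer of $a\psi(N)-N$ on $[0,\infty)$. Then $b'(a)=\psi(N(a))$ wherever $b$ is differentiable. Moreover, $N<N(a)$ if and only if $a>1/\psi'(N)$. Write
$$\sqrt{\psi(N(a))}=\sqrt{\psi(0)}+\int_0^{N(a)}\frac{\psi'}{2\sqrt\psi}\,dN$$
and integrate over $a$. Tonelli's theorem gives
\begin{align*}
\int_0^1\sqrt{b'(a)}\,da&=\sqrt{\psi(0)}+\int_0^\infty\frac{\psi'}{2\sqrt\psi}\left(1-\frac1{\psi'}\right)dN
=\lim_{T\to\infty}\left(\sqrt{\psi(T)}-\int_0^T\frac{dN}{2\sqrt\psi}\right)\\
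&=1-\Area(\lambda)+\lim_{T\to\infty}\left(\sqrt{\psi(T)}-\sqrt{1+T}\right).
\end{align*}
The last limit is zero since $T\leq\psi(T)\leq1+T$.

\section{Two estimates on the sphere}\label{app:sphere}
\subsection{Proof of (\ref{eq:beta})}
This is the Chernoff bound used in \cite{Dasgupta03}. If $D\geq1-\kappa$, the right side of (\ref{eq:beta}) is at least one. Otherwise, let $X$ and $X'$ be independent chi-square variables with $n(1-\kappa)$ and $n\kappa$ degrees of freedom. The event has the probability of $\{DX'-(1-D)X\geq0\}$. For $0\leq\mu<1/D$, this is at most
$$(1-\mu D)^{-n\kappa/2}\big(1+\mu(1-D)\big)^{-n(1-\kappa)/2}.$$
The choice $\mu=(1-D-\kappa)/(D(1-D))$ gives $((1-D)/\kappa)^{n\kappa/2}(D/(1-\kappa))^{n(1-\kappa)/2}$, which implies (\ref{eq:beta}).

\subsection{Proof of (\ref{eq:xi})}
First keep $K$, hence $\delta$, fixed while $n\to\infty$, and condition on $\s'$. Consider a block where $\s'$ is not zero. Each stage multiplies its residual energy by the minimum of $M$ independent copies of $\sin^2\Theta$. Here $\Theta$ is the angle between a fixed vector and a uniform direction, in a dimension between $p-K+1$ and $p+1$. The usual estimate of spherical caps gives $\Pr\{\sin^2\Theta\leq x\}=x^{p/2+o(p)}$ for fixed $x\in(0,1)$. Since $M=e^{p\delta+o(p)}$, the minimum tends to $e^{-2\delta}$ in probability. The fraction of the block energy left after $k$ stages therefore tends to $a_k$ in mean. Its law depends only on the length of the block.

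The total residual $A_k=\mathrm{dist}(\s',E_k)^2$ is a convex combination of these fractions, weighted by the block energies. Hence $\Exp|A_k-a_k|\to0$ uniformly in $\s'$. Now $c_k^2=A_{k-1}-A_k$, with $A_0=a_0$ and $A_{K+1}=a_{K+1}$, and $(\sqrt x-\sqrt y)^2\leq|x-y|$. It follows that
$$\xi\leq2\sum_{k=1}^K|A_k-a_k|.$$
For each $K$, choose $n_K>n_{K-1}$ such that $K\leq\sqrt p$ and $\sup_{\s}\Exp\,\xi\leq1/K$ whenever $n\geq n_K$. Using $K$ stages for $n_K\leq n<n_{K+1}$ proves (\ref{eq:xi}).

\end{document}
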